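# Fair Set Cover with Many Groups: Below the Greedy Bound, and the Exact Price of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection tasks that affect people are often modeled as Set Cover. *Fair Set Cover* asks in addition that each demographic group supply a prescribed fraction $f_h>0$ of the chosen sets. For sufficiently large groups, Dehghankar, Raychaudhury, Sintos and Asudeh gave a polynomial-time algorithm with expected ratio $\frac{e}{e-1}\Delta(\ln n+1)$. Here $n$ is the number of elements and $\Delta$ is the largest weight divided by the smallest.

We give a randomized polynomial-time algorithm with ratio
$$\Delta_f\,\bigl(\ln n-1.003\ln\ln n+O(1)\bigr),\qquad \Delta_f=1+(\Delta-1)(1-\min_h f_h).$$
Its output is exactly fair, and both the number $k\ge2$ of groups and the fractions are part of the input. We assume that each group contains at least $\ln n$ times as many sets as it contributes to an optimum. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, neither the leading term $\Delta_f\ln n$ nor the factor $\ln n$ in this assumption can be reduced by a constant factor.

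## 1 Introduction

Algorithms increasingly decide who is hired, consulted or licensed. Many of these decisions are covering problems: a list of requirements must be met at small cost. An optimizer that looks only at cost may draw its whole solution from one demographic group. Dehghankar et al. [1] therefore introduced fair set cover, in which the share of every group is fixed in advance.

**Example 1:** A funding agency needs a panel whose members together know every submitted topic, and each region of the country must hold a fixed share of the seats. Some regions hold only one seat in the best panel. Each additional panelist from such a region forces the agency to enlarge every other delegation, possibly with expensive reviewers. An algorithm must therefore control its use of all regions at once. ∎

For unit weights and $k$ equally represented groups of $m$ sets each, [1] obtains the ratio $\ln n+1$ in time $O(m^kn)$. In polynomial time it obtains $\frac e{e-1}(\ln n+1)$. Weights multiply both ratios by $\Delta$. For comparison, the greedy algorithm for ordinary set cover has ratio $\ln n-\ln\ln n+\Theta(1)$ [8].

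Our algorithms work for any number of groups and any fractions, under the group-size assumption of §2. We contribute the following.

- (§3) For unit weights, we first observe that standard tools give a deterministic ratio of $\ln n-\ln\ln n+2$. Our main algorithm is randomized and has ratio $\ln n-1.003\ln\ln n+O(1)$. Thus, for large $n$, exact fairness is compatible with a better guarantee than the greedy algorithm has without fairness.
- (§4.1) With weights and $k\ge2$, both ratios are multiplied by $\Delta_f\le\Delta$, up to a change in the additive constant.
- (§4.2) For every fixed $\Delta$ and all fixed fractions with $k\ge 2$, the ratio $(1-\varepsilon)\Delta_f\ln n$ is NP-hard to achieve. The constant in our group-size assumption is also optimal.

The gain in the second-order term is asymptotic. We have not optimized the constant $1.003$, and we do not claim that the main algorithm is practical.

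## 2 Preliminaries

**Problem definition.** The input is a universe $U$ of $n\ge3$ elements and a family $\mathcal S$ of subsets of $U$, partitioned into groups $\mathcal S_1,\dots,\mathcal S_k$. Different members of $\mathcal S$ may contain the same elements. Group $h$ has a rational fraction $f_h>0$, with $\sum_hf_h=1$. A cover $X\subseteq\mathcal S$ is *fair* if $|X\cap\mathcal S_h|=f_h|X|$ for all $h$.

As in [1], GFSC asks for a fair cover of minimum size. GFWSC asks for one of minimum weight under positive weights $w$. We write $X^*$ for an optimum and scale the weights so that the smallest is $1$ and the largest is $\Delta$.

**Hardness and Assumption.** Without a condition on group sizes, even finding a fair cover is NP-hard (§4.2). The algorithms of [1] need $\Omega(\log n)f_h|X^*|$ sets in group $h$, and a further factor $\Delta$ with weights. We assume that a fair cover exists and that
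$$|\mathcal S_h|\ge(\ln n)\,f_h|X^*|\quad\text{for all }h.\tag{A}$$

**Slots and rounds.** We work with nonempty families $\mathcal F_1,\dots,\mathcal F_t$ of subsets of $U$, called *slots*. A *round* picks one set from each slot. In the *slot problem* we are promised that some round covers $U$, and we must cover $U$ with few rounds. For the analysis, fix a covering round and a partition $O_1,\dots,O_t$ of $U$ such that $O_i$ lies in the set picked from slot $i$.

An algorithm that uses at most $R\le\ln n$ rounds gives an $R$-approximation for GFSC. Guess $t=|X^*|$ and create $f_ht$ slots equal to $\mathcal S_h$. If $R'\le R$ rounds are played, they use at most $R'f_ht$ sets of group $h$. By (A), every group can be padded to exactly this number. Here and below, guessing means trying all values, discarding runs that fail or exceed the time bound, and keeping the best result.

A *fractional round* $x$ consists of a distribution $x_i$ on each $\mathcal F_i$. Its marginals are $y_i(u)=\Pr_{S\sim x_i}[u\in S]$. It is a *fractional cover* if $\sum_iy_i(u)\ge1$ for all $u\in U$. By the promise, linear programming finds a fractional cover.

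**Entropy.** For a distribution $\mu$, let $\mu(g)$ be the expectation of $g$ and let $H(\mu)$ be the entropy in nats. We use the Gibbs variational principle
$$\ln\sum_z e^{g(z)}=\max_\mu\,\bigl(H(\mu)+\mu(g)\bigr).\tag{1}$$
Also, if $\mu$ lives on at most $N$ points and $K$ is a nonempty set of them, then conditioning on membership in $K$ gives
$$H(\mu)\le\ln(2N)-\mu(K)\ln(N/|K|).\tag{2}$$

## 3 Fair Set Cover

### 3.1 Basic Algorithm

**Lemma 1.** Let $V\subseteq U$.

(a) Given a fractional round, we can find in polynomial time a round that leaves at most $\sum_{u\in V}\prod_i(1-y_i(u))$ elements of $V$ uncovered.

(b) We can find a round that covers $V$ in time $2^{|V|}$ times a polynomial.

*Proof.* The sum in (a) is the expected number of uncovered elements when the slots sample independently, so the method of conditional expectations applies. For (b), compute for $i=1,\dots,t$ which subsets of $V$ can be covered by the first $i$ slots. ∎

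For a fractional cover, (a) leaves at most $|V|/e$ elements. We call this a *plain round*. The basic algorithm plays plain rounds until at most $\ln n$ elements remain, and then applies (b). Finishing exactly on a small remainder is an idea of Cygan et al. [13].

For bounded $n$, part (b) alone uses one round. We may therefore assume throughout that $n$ exceeds a large absolute constant, so that all our round counts are at most $\ln n$.

**Theorem 1.** The slot problem can be solved with at most $\ln n-\ln\ln n+2$ rounds in deterministic polynomial time. Under (A), GFSC has a deterministic polynomial-time algorithm with this ratio.

### 3.2 Improved Algorithm

Set $B=\ln n$, $\Lambda=\lfloor B^{1/300}\rfloor$, and
$$a=\Lambda^{18},\qquad A=\Lambda^{54},\qquad \Gamma=A\Lambda^2=\Lambda^{56},\qquad \ell=\lfloor B/\Lambda^{57}\rfloor,\qquad \gamma=\frac{\ln B}{B}.$$

For a tuple $T$ of elements, $|S\cap T|$ counts the entries in $S$ with multiplicity. The *reach* of $T$ is
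$$p(T)=\sum_i\max_{S\in\mathcal F_i}|S\cap T|.$$
Reach is monotone under taking subtuples and subadditive under concatenation. Call $T$ *light* if $p(T)\le\Lambda B$, and *weakly light* if $p(T)\le\Lambda^4B$. Let $\alpha(T)$ and $\alpha'(T)$ be the largest lengths of a light and of a weakly light subtuple of $T$, respectively. A set $V\subseteq U$ is *diffuse* if
$$\sum_{T\in V^a}\Lambda^{4\alpha'(T)}\le(3|V|)^a.$$

The algorithm exploits a dichotomy. If the uncovered set is not diffuse, a short guess roughly locates some of the parts $O_i$, and this yields a round that beats the rate $1/e$. If it is diffuse, we steer the process so that the last $\Lambda B$ elements have no light subset of size more than $O(B)$. One greedy round on them then does the work of about $\ln\Lambda$ plain rounds.

Every round picks exactly one set per slot. Meeting the budgets only in expectation would not suffice, since a group with one slot could fluctuate by about $\sqrt{\ln n}$ sets.

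Real numbers are computed to polynomially many bits, which affects only the $O(1)$ terms.

#### Step 1: Fast rounds

A round is *fast* for $V$ if it leaves at most $e^{-1-\gamma}|V|$ elements of $V$ uncovered. While the uncovered set $V$ has more than $\sqrt n$ elements, we run the search below and play the fast round it finds. If it finds none, we go to Step 2. If $|V|$ drops to $\sqrt n$ or less, we finish with the basic algorithm.

**Lemma 2.** There is a polynomial-time randomized search that, if $V$ is not diffuse, finds a fast round with probability at least $1-1/n$.

*Proof.* Let $\mu$ be uniform on $V$.

*Candidates.* A candidate is an interval $J$ of slots together with sets $C_i\subseteq V$ for $i\in J$. Given a candidate, solve the following linear program in a fractional round $x$ and variables $z_i(u)$, $u\in V$:
$$\max\ \sum_{i\in J}\mu(z_i1_{C_i})\qquad\text{subject to}\qquad 0\le z_i(u)\le y_i(u),\quad \sum_{i=1}^t z_i(u)=1.$$
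The covering round shows that the optimum is at least $\sum_{i\in J}\mu(C_i\cap O_i)$. For any $\theta\ge0$ we have $z^2\ge2\theta z-\theta^2$, so the optimal solution satisfies
$$\sum_i\mu(z_i^2)\ge\sum_{i\in J}G_i,\qquad G_i:=2\theta\mu(C_i\cap O_i)-\theta^2\mu(C_i).$$
Since $\sum_iz_i^2\le1$, we have $\prod_i(1-z_i)\le e^{-1-\frac12\sum_iz_i^2}\le e^{-1}(1-\frac13\sum_iz_i^2)$. Lemma 1(a) therefore returns a fast round whenever $\sum_{i\in J}G_i\ge3\gamma$ for some $\theta$.

The search first tries $J=\{i\}$ and $C_i=V$ for each $i$. Taking $\theta=\mu(O_i)$ shows that this succeeds if some $\mu(O_i)\ge B^{-1/3}$. Assume from now on that all $\mu(O_i)<B^{-1/3}$.

*Choosing a length.* Put $\delta=\Lambda^{-4}$, $j_0=\Lambda^{17}$ and $P=\Lambda^4B$. Let $\beta_j$ be the probability that a uniform tuple in $V^j$ is weakly light. If $\beta_j\le\delta^{j-j_0}$ for all $j\le a$, then summing over the positions of a weakly light subtuple gives
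$$\sum_{T\in V^a}\Lambda^{4\alpha'(T)}\le|V|^a\sum_{I\subseteq[a]}\delta^{-|I|}\beta_{|I|}\le|V|^a2^a\delta^{-j_0}\le(3|V|)^a.$$
Since $V$ is not diffuse, there is a least $j\le a$ with $\beta_j>\delta^{j-j_0}$. It satisfies $j>j_0$, $\beta_{j-1}\ge\delta^a$, and $\beta:=\beta_j/\beta_{j-1}\ge\delta$.

*Defining the sets $C_i$.* Let $S_i(T)$ be the first set of $\mathcal F_i$, in a fixed order, that maximizes $|S\cap T|$. It does not depend on the order of $T$. Let $V_1$ consist of the $u\in V$ with $p(u)\le P$, that is, those that at most $P$ slots can cover.

Let $Z$ be a uniform weakly light tuple in $V^{j-1}$. Independently, let $Y$ be uniform in $V^s$, where $s=4\Lambda^8\lceil B\rceil$. Let $Y_i$ be the subtuple of entries of $Y$ in $O_i\cap V_1$. Define
$$V_Z=\{u\in V:p(Z,u)\le P\}\subseteq V_1,\qquad C_i=\{u\in V_Z:u\in S_i(Z,Y_i,u)\}.$$

Take an independent $u\sim\mu$. The event $u\in V_Z$ has probability $\beta$. Conditioned on this event and on $Y$, the tuple $(Z,u)$ is uniform among the weakly light $j$-tuples, so its entries are exchangeable. Moreover, $\sum_i|S_i(Z,Y_i,u)\cap(Z,u)|\le P$. Hence
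$$\mathbb E\sum_i\mu(C_i)\le\beta P/j.\tag{3}$$

Now drop the conditioning. Let $Y'=(Y,u)$ and define $Y_i'$ in the same way as $Y_i$. Some set of $\mathcal F_i$ contains all of $Y'_i$. So the maximizer $S_i(Z,Y'_i)$ misses at most $|S_i(Z,Y_i')\cap Z|$ entries of $Y'_i$. Over all $i$, at most $p(Z)\le P$ entries are missed. By symmetry, the last entry of $Y'$ is one of them with probability at most $P/(s+1)\le\delta/4$. Thus
$$\mathbb E\sum_i\mu(C_i\cap O_i)\ge\beta-\delta/4\ge3\beta/4.\tag{4}$$

Take $\theta=j/P$. By (3) and (4), $\mathbb E\sum_iG_i\ge\theta\delta/2$. Since $\sum_iG_i\le2\theta$ always, $\sum_iG_i\ge\theta\delta/4$ holds with probability at least $\delta/8$.

*Making the guess short.* Let $b=\lfloor B/\ln B\rfloor$. The probability that some $|Y_i|\ge b$ is at most
$$\sum_i\binom sb\mu(O_i)^b\le B^{1/3}\bigl(esB^{-1/3}/b\bigr)^b\le\delta/16.$$
So with probability at least $\delta/16$, we have both $\sum_iG_i\ge\theta\delta/4$ and $|Y_i|<b$ for all $i$. In that case, cut the slots into at most $s/b+1=O(\Lambda^8\ln B)$ intervals, each with $\sum_{i\in J}|Y_i|\le2b$. One of them has
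$$\sum_{i\in J}G_i=\Omega\Bigl(\frac{\theta\delta}{\Lambda^8\ln B}\Bigr)=\Omega\Bigl(\frac{\Lambda}{B\ln B}\Bigr)\ge3\gamma.$$

*The search.* For every $j\le a$ we make $n$ trials. A trial draws uniform tuples $Z\in V^{j-1}$ and $Y\in V^s$. It enumerates every interval $J$, and every assignment of at most $2b$ entries of $Y$ lying in $V_1$ to slots of $J$ that can cover them. There are at most $t^2(sP+1)^{2b}=t^2n^{O(1)}$ choices. Each is treated as a guess of $(Y_i)_{i\in J}$, and the resulting candidate is tested.

For the right $j$, a trial succeeds with probability at least $\beta_{j-1}\delta/16\ge\delta^{a+1}/16=n^{-o(1)}$. The lemma follows. ∎

#### Step 2: Random rounds

Now $|V|>\sqrt n$. Fix a fractional cover $x$ with marginals $y_i$. Play
$$r=\lceil\ln(|V|/(\Lambda B))\rceil-\ell$$
rounds, sampling all sets independently from $x$. Note that $B/3\le r\le B$. Let $W$ be the set left uncovered, and put
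$$N=\lceil4|V|e^{-r}\rceil=O(\Lambda Be^\ell).$$
If $|W|>N$, the run fails. Otherwise $|W|^A\le N^A=n^{o(1)}$, so we can enumerate all tuples over $W$ of length at most $A$.

#### Step 3: A new fractional round

We first isolate the part of $W$ that is responsible for light tuples. The next lemma is proved in Appendix A.

**Lemma 3.** If $|W|\le N$, we can compute in polynomial time a set $L\subseteq W$ with the following properties.

(i) For $\Lambda^{53}\le j\le A$, fewer than $(N/\Lambda^2)^j$ tuples in $(W\setminus L)^j$ are light.

(ii) Let $\mu$ be any distribution on $W$ and let $L_\mu=\{u\in L:\mu(u)\le\Lambda^4/N\}$. Then $\mathbb E_{T\sim\mu^a}\,\alpha'(T)\ge a\mu(L_\mu)-a/\Lambda$.

Put $\omega=\Lambda^2$ on $L$ and $\omega=1$ on $W\setminus L$. For a fractional round $x'$ with marginals $y'_i$, define
$$\rho_i=y_i'-\Gamma (y_i')^2,\qquad\rho=\sum_i\rho_i,\qquad \Psi(x')=\ln\sum_{u\in W}\omega(u)\,e^{2\ell(1-\rho(u))}.$$
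The function $\Psi$ is convex and has polynomially bounded gradient. We minimize it within additive error $1$ by the ellipsoid method. The next lemma shows that the extra weight on $L$ can be absorbed at constant cost.

**Lemma 4.** Suppose $V$ is diffuse. With probability at least $1/2$ over Step 2, we have $|W|\le N$ and $\min_{x'}\Psi(x')\le\ln N+O(1)$.

*Proof.* Let $q(T)=\prod_i\Pr_{S\sim x_i}[S\cap T=\emptyset]^r$ be the probability that all entries of $T$ survive Step 2. By Markov's inequality, with probability at least $1/2$ both
$$\sum_{u\in W}\frac1{q(u)}\le4|V|\qquad\text{and}\qquad\sum_{T\in W^a}\frac{\Lambda^{4\alpha'(T)}}{q(T)}\le4(3|V|)^a\tag{5}$$
hold. Fix such an outcome.

Let $\sigma=\sum_iy_i^2$. Since $q(u)\le e^{-r-r\sigma(u)/2}$, the first inequality gives $\sum_{u\in W}e^{r\sigma(u)/2}\le N$. Hence $|W|\le N$, and by (1) every distribution $\mu$ on $W$ satisfies
$$H(\mu)\le\ln N-r\mu(\sigma)/2.\tag{6}$$

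Again by (1), $\Psi(x')=\max_\mu F(\mu,x')$, where
$$F(\mu,x')=H(\mu)+2\mu(L)\ln\Lambda+2\ell\,(1-\mu(\rho)).$$
This is concave in $\mu$ and convex in $x'$. By the minimax theorem, it suffices to find for each $\mu$ some $x'$ with $F(\mu,x')\le\ln N+O(1)$.

*Case 1: $\mu(\sigma)>\Lambda/B$.* Take $x'=x$, so that $\mu(\rho)\ge1-\Gamma\mu(\sigma)$. Since $r/2-2\ell\Gamma\ge B/7$, inequality (6) gives $F\le\ln N+2\ln\Lambda-\Lambda/7\le\ln N$.

*Case 2: $\mu(\sigma)\le\Lambda/B$.* For $S\sim x_i$, define
$$\pi_i=\mu(y_i)=\mathbb E\,\mu(S),\qquad \xi_i(S)=\mu(S)-\pi_i,\qquad v_i=\mathbb E\,\xi_i^2,\qquad v=\sum_iv_i.$$
Then $\sum_i\pi_i\ge1$ and $\pi_i\le\sqrt{\mu(\sigma)}\le\Lambda^{-149}$. Also $\xi_i\ge-\pi_i$ and $\mathbb E|\xi_i|\le2\pi_i$. We bound the entropy of $\mu$ in terms of $v$, and then use the same $v$ to speed up the covering.

By Jensen's inequality and $e^{-z}\le1-z+z^2$ for $z\ge-1$,
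$$\mathbb E_{T\sim\mu^a}[-\ln q(T)]\ge-r\sum_i\ln\mathbb E_{S\sim x_i}(1-\mu(S))^a\ge r\sum_i\bigl(a\pi_i-\ln\mathbb Ee^{-a\xi_i}\bigr)\ge ra-ra^2v.$$
Apply (1) to the second sum in (5) with the distribution $\mu^a$, divide by $a$, and use Lemma 3(ii). This gives
$$H(\mu)+4\mu(L_\mu)\ln\Lambda\le\ln N+rav+O(1).$$
The set $K=\{u:\mu(u)>\Lambda^4/N\}$ has at most $N/\Lambda^4$ elements, so (2) gives $H(\mu)+4\mu(K)\ln\Lambda\le\ln(2N)$. Averaging these two bounds and using $L\subseteq L_\mu\cup K$, we obtain
$$H(\mu)+2\mu(L)\ln\Lambda\le\ln N+rav/2+O(1).\tag{7}$$

Let $\kappa=\Lambda^{76}$ and $x'_i(S)=x_i(S)(1+\kappa\xi_i(S))$. This is a distribution, because $\mathbb E\xi_i=0$ and $\kappa\pi_i\le1$. The change in the marginals is $d_i(u)=\kappa\,\mathbb E[\xi_i(S)1_S(u)]$. It satisfies
$$\mu(d_i)=\kappa v_i,\qquad |d_i|\le\kappa\,\mathbb E|\xi_i|,\qquad\mu(|d_i|)\le\kappa\,\mathbb E\bigl[|\xi_i|\,\mu(S)\bigr]\le\kappa(\pi_i\mathbb E|\xi_i|+v_i).$$
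Multiplying the last two bounds and using $(\mathbb E|\xi_i|)^2\le v_i$ gives $\mu(d_i^2)\le3\kappa^2\pi_iv_i$. Since $(y_i')^2\le2y_i^2+2d_i^2$ and $12\Gamma\kappa\pi_i\le1$,
$$\mu(\rho)\ge1+\kappa v-2\Gamma\mu(\sigma)-6\Gamma\kappa^2\sum_i\pi_iv_i\ge1+\frac{\kappa v}2-\frac{2\Gamma\Lambda}B.$$
Finally, $\ell\kappa\ge Ba\ge ra$ and $\ell\Gamma\Lambda\le B$. So $2\ell(1-\mu(\rho))\le4-rav$. Adding (7) completes the proof. ∎

#### Step 4: Guided rounds

For $\lambda:W\to\mathbb R_{\ge0}$, define the potential
$$\Phi(\lambda)=\sum_{T\in W^A}\Lambda^{\alpha(T)}\prod_{u\in T}\lambda(u),$$
where products over a tuple respect multiplicity. Start with $\lambda=e^{-\ell\rho}$, for the $x'$ of Step 3. Play $\ell$ rounds, handling each slot $i$ in turn as follows.

1. Put $\lambda^+=\lambda e^{\rho_i}$. Let $\nu$ be the distribution on $W^A$ proportional to the terms of $\Phi(\lambda^+)$, and let $\nu_1$ be the law of one entry.
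2. Pick $S\in\mathcal F_i$ maximizing $\nu_1(S)$.
3. Replace $\lambda$ by $\lambda^+1_{W\setminus S}$.

We stop if everything is covered. Otherwise, the final $\lambda$ is the indicator of the uncovered set $W_1$.

**Lemma 5.** If the conclusion of Lemma 4 holds, then for an absolute constant $C$,
$$\sum_{T\in W_1^A}\Lambda^{\alpha(T)}\le(C\Lambda B)^A.\tag{8}$$

*Proof.* We bound the initial potential and then show that it never increases.

Deleting the entries in $L$ from a light subtuple leaves a light subtuple. Hence $\Lambda^{2\alpha(T)}/\prod_{u\in T}\omega(u)$ is at most the sum of $\Lambda^{2|I|}$ over all $I\subseteq[A]$ for which the subtuple $T_I$ is light and avoids $L$. Sum this over $T$. By Lemma 3(i), each $I$ with $|I|\ge\Lambda^{53}$ contributes at most $N^A$. Each smaller $I$ contributes at most $\Lambda^{2\Lambda^{53}}N^A$. The total is at most $(3N)^A$. By Cauchy–Schwarz, the initial potential satisfies
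$$\Phi(\lambda)^2\le(3N)^A\Bigl(\sum_{u\in W}\omega(u)\lambda(u)^2\Bigr)^A=\bigl(3Ne^{\Psi(x')-2\ell}\bigr)^A.$$
Therefore $\Phi(\lambda)^{1/A}=O(Ne^{-\ell})=O(\Lambda B)$.

Now consider one step, and let $\bar\lambda$ be $\lambda^+$ normalized to a distribution. When all entries of $T$ but one are fixed, $\alpha(T)$ takes at most two consecutive values. So the conditional law of the free entry under $\nu$ lies between $\bar\lambda/\Lambda$ and $\Lambda\bar\lambda$. It follows that $\nu_1\ge\bar\lambda/\Lambda$ and that each conditional law is at most $\Lambda^2\nu_1$.

For $T\sim\nu$, the count $Q=|S\cap T|$ thus has $\mathbb EQ=A\nu_1(S)$ and $\mathbb EQ^2\le A\nu_1(S)(1+\Gamma\nu_1(S))$. Our choice of $S$ gives $\nu_1(S)\ge\pi:=\nu_1(y'_i)$. By the second moment inequality,
$$\Pr[Q>0]\ge\frac{A\nu_1(S)}{1+\Gamma\nu_1(S)}\ge\frac{A\pi}{1+\Gamma\pi}\ge A(\pi-\Gamma\pi^2)\ge A\,\nu_1(\rho_i).$$
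The new potential is therefore
$$\Phi(\lambda^+)\Pr[Q=0]\le\Phi(\lambda^+)\,e^{-A\nu_1(\rho_i)}\le\Phi(\lambda^+)\,\mathbb E_{T\sim\nu}\,e^{-\sum_{u\in T}\rho_i(u)}=\Phi(\lambda),$$
where the second inequality is Jensen's. ∎

#### Step 5: The last rounds

By (8), $|W_1|\le C\Lambda B$. Play $O(1)$ plain rounds, so that at most $\Lambda B$ elements remain. Then play one greedy round, in which each slot in turn covers as many remaining elements as it can. Let $W_2$ be what is left.

Slot $i$ newly covered at least $\max_{S\in\mathcal F_i}|S\cap W_2|$ elements in this round. Summing over the slots gives $p(W_2)\le\Lambda B$. So every tuple of $A$ distinct elements of $W_2$ is light and contributes $\Lambda^A$ to (8). Hence $|W_2|\le A+CB=O(\ln n)$. Lemma 1(b) covers $W_2$ with one more round in polynomial time.

#### Analysis

Suppose Step 1 reaches $|V|\le\sqrt n$. It plays at most $\frac B{2(1+\gamma)}+1$ rounds, and the basic algorithm adds at most $\frac B2-\ln B+2$. The total is at most $B-\frac43\ln B+3$.

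Otherwise Step 1 stops after at most $\ln(n/|V|)$ rounds. By Lemma 2, the probability that it stops at a set that is not diffuse is at most $B/n$. For a diffuse set, Steps 2–5 succeed with probability at least $1/2$. The total number of rounds is then at most
$$\ln\frac n{|V|}+r+\ell+O(1)=\ln\frac n{\Lambda B}+O(1)=\ln n-\Bigl(1+\frac1{300}\Bigr)\ln\ln n+O(1).$$
Keeping the best of $O(\log n)$ independent runs gives the following.

**Theorem 2.** There is a randomized polynomial-time algorithm that, with probability at least $1-1/n$, solves the slot problem with at most $\ln n-1.003\ln\ln n+O(1)$ rounds. Under (A), it achieves this ratio for GFSC, for any number of groups and any fractions.

## 4 Weighted Fair Set Cover

In this section $k\ge2$. Let $f_{\min}=\min_hf_h\le1/2$, so that
$$\Delta_f=1+(\Delta-1)(1-f_{\min})\ge\Delta/2.$$

### 4.1 Algorithm

Padding may use sets of weight $\Delta$, but at least one group needs almost no padding. We do not know in advance which group this will be, so we put a weight cap on every slot.

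Guess $t=|X^*|$. Let $b_h=f_ht$ and $g_h=\lceil f_h\ln n\rceil$. Split the $b_h$ slots of group $h$, in a fixed way, into at most $g_h$ consecutive blocks of size at most $\lceil b_h/g_h\rceil$. Imagine placing the sets of $X^*\cap\mathcal S_h$ in these slots in order of weight. The *cap* of a block is its largest weight, rounded up to a multiple of $\Delta/g_h$.

We guess all the caps. Each slot receives the sets of its group whose weight is at most the cap of its block. We solve the slot problem and call the resulting cover $X$. Finally, we pad every group to $R'b_h$ sets, where $R'=\max_h\lceil|X\cap\mathcal S_h|/b_h\rceil$.

**Lemma 6.** There are polynomially many guesses. If (A) holds and the slot algorithm uses at most $R\le\ln n$ rounds, the correct guess gives a fair cover of weight at most $\Delta_f(R+6)\,w(X^*)$.

*Proof.* The caps of group $h$ form a nondecreasing sequence of fixed length at most $g_h$ over $g_h$ values. There are at most $\binom{2g_h-1}{g_h}\le4^{g_h-1}\le4^{f_h\ln n}$ such sequences. So there are at most $4^{\ln n}$ guesses for each $t$.

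For the correct guess, $X^*$ is a covering round. We have $R'\le R$, so (A) allows the padding.

Compare the caps of the slots of group $h$ with the weights of $X^*\cap\mathcal S_h$. The weight ranges of the blocks have total length at most $\Delta$. Raising each weight to the maximum of its block therefore adds at most $(\lceil b_h/g_h\rceil-1)\Delta$. Rounding adds at most $b_h\Delta/g_h$. Since $b_h/g_h\le t/\ln n$, every group satisfies
$$w(X\cap\mathcal S_h)\le R\bigl(w(X^*\cap\mathcal S_h)+2\Delta t/\ln n\bigr)\le R\,w(X^*\cap\mathcal S_h)+2\Delta t.$$

Let $h$ attain the maximum defining $R'$. This group receives fewer than $b_h$ padding sets. The other groups end with at most $R(t-b_h)$ sets in total. Since $w(X^*\cap\mathcal S_h)\le w(X^*)-(t-b_h)$, the output has weight at most
$$R\bigl(w(X^*)+(\Delta-1)(1-f_h)t\bigr)+3\Delta t.$$
The claim follows from $t\le w(X^*)$ and $\Delta\le2\Delta_f$. ∎

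Lemma 6, together with Theorems 1 and 2, gives our most general result.

**Theorem 3.** Under (A), GFWSC with $k\ge2$ groups has a randomized polynomial-time algorithm that, with probability at least $1-1/n$, returns a fair cover within a factor
$$\Delta_f\,\bigl(\ln n-1.003\ln\ln n+O(1)\bigr)$$
of the optimum. It also has a deterministic polynomial-time algorithm with ratio $\Delta_f(\ln n-\ln\ln n+8)$.

### 4.2 Hardness

We use the theorem of Dinur and Steurer [11], which builds on [9, 10]: for every fixed $\varepsilon>0$, approximating set cover on $n$ elements within $(1-\varepsilon)\ln n$ is NP-hard.

**Theorem 4.** Fix $k\ge2$, positive rational fractions, a rational $\Delta\ge1$, and $\varepsilon\in(0,1)$.

(a) Approximating GFWSC within $(1-\varepsilon)\Delta_f\ln n$ is NP-hard, even under (A).

(b) If $\ln n$ is replaced by $(1-\varepsilon)\ln n$ in (A), then finding any fair cover is NP-hard, even with unit weights.

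*Proof.* Write $f_h=c_h/c$ with integers $c_h,c$, and assume $f_1=f_{\min}$. Take a set cover instance on $n_0$ elements and guess its optimum $\tau_0$. The new universe consists of $c_1$ disjoint copies of the old one, so $\ln n=\ln n_0+O(1)$.

Group 1 contains the sets of all copies and $M=c\tau_0\lceil\ln n\rceil$ empty sets, all of weight $1$. Each group $h\ge2$ contains $c_h\tau_0$ empty sets of weight $1$ and $M$ empty sets of weight $\Delta$. (Empty sets can be avoided by adding one new element to every set.) Every cover needs $c_1\tau_0$ sets of group 1. So an optimal fair cover has size and weight $c\tau_0$, and (A) holds.

A fair cover of size $c\tau$ has $c_1\tau$ sets of group 1, and therefore covers some copy with at most $\tau$ sets. Its weight is at least
$$c_1\tau+(c-c_1)(\tau-\tau_0)\Delta\ \ge\ c\,\Delta_f(\tau-\tau_0).$$
The ratio in (a) would thus give $\tau\le((1-\varepsilon)\ln n+1)\tau_0$. For large $n_0$ this is at most $(1-\varepsilon/2)(\ln n_0)\tau_0$, which proves (a).

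For (b), give each group $h\ge2$ exactly $c_h\tau_0\lceil(1-\varepsilon)\ln n\rceil$ empty sets of weight $1$. The weakened assumption holds. Every fair cover has $\tau\le\lceil(1-\varepsilon)\ln n\rceil\tau_0$, and we conclude as before. ∎

The reductions are deterministic, so randomized algorithms are also excluded unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 5 Related Work

Barnabò et al. [2] studied fair team formation with two groups, and Dehghankar et al. [1] defined the general problem. Building a fair cover from balanced batches comes from [1], where each batch is chosen by maximum coverage with group budgets, a problem studied in [7].

Chen et al. [3] considered fair submodular cover. They reach a $1-O(\varepsilon)$ fraction of the target with a size factor of about $\ln(1/\varepsilon)$, and faster bicriteria algorithms appear in [4]. Covering every element requires $\varepsilon=O(1/n)$, so these size bounds do not go below $\ln n$. Geometric versions are treated in [5, 6].

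For ordinary set cover, Slavík [8] determined the greedy ratio up to an additive constant. His bound benefits from the gap between $1-y$ and $e^{-y}$, as do our Lemma 2 and inequality (6). Under the Exponential Time Hypothesis, the coefficient of $\ln\ln n$ cannot be made arbitrarily large [12].

Several of our tools come from other areas. Describing a large set by a short fingerprint is the idea of the container method [15, 16]. Inequalities (3) and (4) use leave-one-out symmetry, as in [17]. Step 4 is a pessimistic estimator in the sense of Raghavan [14]. Appendix A conditions on a few variables to make others nearly independent, as in [18].

## 6 Conclusion

When there are at least two groups and they satisfy (A), the approximation threshold of weighted fair set cover is $\Delta_f\ln n$ to first order. For any number of groups, the second-order term can also be made better than that of the greedy set cover algorithm. We leave open the best coefficient of $\ln\ln n$, and whether Theorem 2 can be derandomized.

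## Appendix A: Missing proof from §3

*Proof of Lemma 3.* Start with $L=\emptyset$. While (i) fails for some $j$, we find a new piece of $L$ as follows.

*Conditioning.* Let $(u_1,\dots,u_j)$ be uniform among the light tuples in $(W\setminus L)^j$. Define
$$D_b=\ln N-H(u_{b+1}\mid u_1,\dots,u_b),\qquad0\le b<j.$$
These numbers are nonnegative, and they are nondecreasing by exchangeability. By the chain rule and the failure of (i), their sum is at most $2j\ln\Lambda$. Hence $D_b\le2.5\ln\Lambda$ for $b\le j/5$.

Put $m=a\Lambda^6=\Lambda^{24}$. Among the first $\lfloor j/(5m)\rfloor$ disjoint windows of length $m$, one has $D_{b+m}-D_b=O(m\ln\Lambda/j)$. For this $b$, let $Z=(u_1,\dots,u_b)$ and let $\mu_Z$ be the law of $u_{b+1}$ given $Z$. Let $\eta_Z$ be the Kullback–Leibler divergence of the conditional law of $(u_{b+1},\dots,u_{b+m})$ from $\mu_Z^m$. Each of these entries has conditional law $\mu_Z$, so
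$$\mathbb E\,\eta_Z=\sum_{c=0}^{m-1}(D_{b+c}-D_b)=O(m^2\ln\Lambda/j)=O(\Lambda^{-5}\ln\Lambda).$$

Apply Markov's inequality to $\eta_Z$ and to $\ln N-H(\mu_Z)\ge0$, whose mean is $D_b$. The two failure probabilities are $o(1)$ and at most $25/28$, so some $Z$ satisfies
$$\eta_Z\le\tfrac12\Lambda^{-4}\qquad\text{and}\qquad H(\mu_Z)\ge\ln N-2.8\ln\Lambda.$$
We find such $b$ and $Z$ by enumeration. The tuple $(u_{b+1},\dots,u_{b+m})$ is always light, so
$$\Pr_{T\sim\mu_Z^m}[T\text{ is light}]\ge e^{-\eta_Z}\ge1-\tfrac12\Lambda^{-4}.\tag{9}$$

*The piece.* Add $L'=\{u:\mu_Z(u)\ge1/(\Lambda N)\}$ to $L$. We have $\mu_Z(L')\ge1-1/\Lambda$, so (2) gives
$$(1-1/\Lambda)\ln(N/|L'|)\le2.8\ln\Lambda+\ln2.$$
Hence $|L'|\ge N/\Lambda^3$. The pieces are disjoint, so the process ends after at most $\Lambda^3$ of them, and then (i) holds.

*Property (ii).* Fix $\mu$, let $T\sim\mu^a$, and consider one piece $L'$ with its distribution $\mu_Z$. On $L'\cap L_\mu$ we have $\mu\le\Lambda^5\mu_Z$. Replace every entry of $T$ outside $L'\cap L_\mu$ by a fresh sample from $\mu_Z$. The result consists of $a$ independent samples from a distribution $\mu^+\le2\Lambda^5\mu_Z$.

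Rejection sampling turns samples of $\mu_Z$ into samples of $\mu^+$, accepting each with probability $1/(2\Lambda^5)$. Among $m=a\Lambda^6$ samples, fewer than $a$ are accepted with probability $e^{-\Omega(a\Lambda)}$. Subtuples of light tuples are light, so by (9) a sample of $(\mu^+)^a$ is light with probability at least $1-\Lambda^{-4}$. The same then holds for the subtuple of $T$ in $L'\cap L_\mu$.

By a union bound, with probability at least $1-1/\Lambda$ these subtuples are light for all pieces. In that case, by subadditivity, the entries of $T$ in $L_\mu$ have reach at most $\Lambda^3\cdot\Lambda B$, so they form a weakly light subtuple. Their number has mean $a\mu(L_\mu)$ and never exceeds $a$. Therefore $\mathbb E\,\alpha'(T)\ge a\mu(L_\mu)-a/\Lambda$. ∎
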